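\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Q}{\pmb{Q}}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\hnu}{\widehat{\bar\nu}}
\newcommand{\hphi}{\widehat\phi}
\newcommand{\hpsi}{\widehat\psi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\title{The critical bandwidth of band-limited estimators:\\
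Rational-infinitely divisible mixtures and their empirical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how wide the frequency band $[-W_n,W_n]$ can be in the band-limited estimator of a quasi-L\'evy measure. The data come from a rational-infinitely divisible mixture $\w\mu_d+(1-\w)\mu_{ac}$ of a discrete and an absolutely continuous distribution, with finite fourth moment. The answer depends on $q=1-\w$ and $m=\w\inf|\phi_d|$, where $\phi_d$ is the characteristic function of $\mu_d$. If $m>q$, the empirical distribution is eventually rational-infinitely divisible, and no band limit is needed. If $m<q$, it is eventually not, and the estimator has a sharp threshold in $H^{-1}$ at $\log W_n\sim3\kappa n$, where $\kappa$ is expressed through the Bessel function $I_0$. Below the threshold the estimator is asymptotically normal with rate $n^{-1/2}$, provided that $W_n\ge n^a$ for some $a>1$. Above it the error grows exponentially, and we find the exponent. The threshold is the cube of the frequency at which the empirical characteristic function starts to take exponentially small values. We obtain the corresponding results in every space $H^{-s}$, $s>1/2$. For integer atoms, under further regularity conditions, the probability of failure has a Gaussian profile across the threshold.
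\end{abstract}

\section{Introduction}

A probability distribution belongs to the class $\Q$ of rational-infinitely divisible (or quasi-infinitely divisible) distributions if its characteristic function is a quotient of two infinitely divisible ones. The systematic study of this class began with Lindner, Pan and Sato \cite{LPS}. Its members satisfy the L\'evy--Khintchine formula with a signed measure $\nu$, called the quasi-L\'evy measure. A well understood part of $\Q$ consists of the mixtures
\begin{equation}\label{model}
\mu=\w\mu_d+(1-\w)\mu_{ac},\qquad \w\in(0,1),
\end{equation}
where $\mu_d$ is discrete and $\mu_{ac}$ is absolutely continuous. Berger and Kutlu \cite{BK} proved that such a mixture is in $\Q$ exactly when its characteristic function $\phi$ is bounded away from zero. For discrete distributions see also Alexeev and Khartov \cite{AK}.

Statistical inference for $\nu$ starts from the identity $\F[x^2\nu]=-(\log\phi)''$. One replaces $\phi$ by the empirical characteristic function $\hphi$ and inverts the Fourier transform on a band $[-W_n,W_n]$. Two lines of earlier work bear on the choice of $W_n$.
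\begin{enumerate}
\item For infinitely divisible distributions, estimators based on this identity were studied by Neumann and Rei\ss{} \cite{NR} and by Belomestny and Rei\ss{} \cite{BR}, and a Donsker theorem was proved by Nickl and Rei\ss{} \cite{NiR}. Panov and Ryabchenko \cite{PR} recently applied the band-limited estimator to mixtures \eqref{model} from $\Q$. Under the restriction $W_n\lesssim n$ they bound its error in $H^{-1}$ by $(\log(nW_n^2)/n)^{1/4}+W_n^{-1/2}$.
\item Cs\"org\H{o} and Totik \cite{CT} showed that $\hphi$ is uniformly consistent on $[-W_n,W_n]$ if $\log W_n=o(n)$, and that in general this fails on exponentially long intervals. This limits the arguments that rely on the uniform convergence of $\hphi/\phi$ to $1$ on the band.
\end{enumerate}
For the model \eqref{model} the usual reason for cutting off high frequencies is absent, since $\phi$ does not decay. It is therefore natural to ask whether the band limit is needed at all and, if it is, how wide the band can be. Without a band limit the estimator is formally given by the quasi-L\'evy measure of the empirical distribution, so one should also ask whether that distribution belongs to $\Q$. To our knowledge, these questions have not been considered before.

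\subsection{Contribution}

Let $\mu\in\Q$ be of the form \eqref{model} and have a finite fourth moment. Denote by $\phi_d$ the characteristic function of $\mu_d$, by $I_0$ the modified Bessel function, and put
\begin{equation}\label{kappa}
m=\w\inf_{u\in\R}|\phi_d(u)|,\qquad q=1-\w,\qquad
\kappa=\sup_{t\ge0}\bigl\{tm-q\log I_0(t)\bigr\}.
\end{equation}
We consider bands that are at least polynomially wide, so that the bias is negligible (see (A2) below), and prove the following.
\begin{enumerate}
\item If $m>q$, the empirical distribution eventually belongs to $\Q$. The estimator is asymptotically normal with rate $n^{-1/2}$ for all such bands, including $W_n=\infty$.
\item If $m<q$, the empirical distribution is eventually outside $\Q$, and $\hphi$ starts to take exponentially small values at the frequency $e^{\kappa n}$. Nevertheless, the estimator remains asymptotically normal in $H^{-1}$ as long as $\limsup n^{-1}\log W_n<3\kappa$. If $n^{-1}\log W_n\to w\in(3\kappa,\infty)$, its error is $\exp\{n(w-3\kappa)/2+o_\P(n)\}$.
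\item In $H^{-s}$, again for $m<q$, the critical bandwidth is exponential for $1/2<s<3/2$ and doubly exponential for $s=3/2$. For $s>3/2$ no band limit is needed.
\item Suppose that $m<q$, the atoms are integers and the density of $\mu_{ac}$ is regular in the sense of \eqref{regular}. Then an explicit statistic locates the threshold up to polynomial factors. If, in addition, $|\phi_d|$ has a single minimum point on $[0,\pi]$, the probability of failure has a Gaussian profile.
\end{enumerate}
The first three results require neither separated atoms nor any regularity of the density. All results concern a fixed $\mu$. In the boundary case $m=q$ we prove asymptotic normality for all exponential bandwidths, but we do not locate a threshold.

The proofs rest on an analysis of the near-zeros of $\hphi$. We follow the position and the velocity of a random curve, discard resonant points, and combine small ball estimates with a local limit theorem. This scheme comes from the work on the minimum modulus of random trigonometric polynomials by Konyagin and Schlag \cite{KS}, Yakir and Zeitouni \cite{YZ}, and Cook and Nguyen \cite{CN}. In those papers the coefficients are random and the curve is centered. Here the frequencies are random, the interval is exponentially long, and a visit to the origin is a large deviation.

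\subsection{Structure}

Section~\ref{sec2} recalls the facts that we need. Section~\ref{sec3} deals with the empirical distribution, and Section~\ref{sec4} with the estimator of the quasi-L\'evy measure. Two examples are given in Section~\ref{sec5}. Section~\ref{sec6} contains all proofs.

\section{Preliminaries}\label{sec2}

\subsection{Almost periodic functions}

The function $\phi_d$ is almost periodic in Bohr's sense and uniformly continuous. Hence for every $\eta>0$ there are $\ell,\ell'>0$ such that
\begin{equation}\label{bohr}
\text{every interval of length $\ell$ contains an interval of length $\ell'$ on which } \w|\phi_d|\le m+\eta.
\end{equation}
We also use Kronecker's theorem: a point $(e^{i\theta_1},\dots,e^{i\theta_n})$ lies in the closure of $\{(e^{iux_1},\dots,e^{iux_n}):u\in\R\}$ if and only if $\sum l_j\theta_j\in2\pi\Z$ for all integers $l_j$ with $\sum l_jx_j=0$. See \cite{LZ} for both facts.

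\subsection{Rational-infinitely divisible distributions}

We write $\F[\mu](u)=\int e^{iux}\mu(dx)$. The next statement is contained in Theorems 2.2 and 2.5 of \cite{BK}.

\begin{proposition}\label{propBK}
Let $\mu$ be of the form \eqref{model}, where $\w=1$ is also allowed. Then $\mu\in\Q$ if and only if $\inf|\phi|>0$. In this case $\inf|\phi_d|>0$ and $\mu$ has no Gaussian part. If, in addition, $\mu$ has a finite second moment, then $\bar\nu(dx):=x^2\nu(dx)$ is a finite signed measure.
\end{proposition}

In the last case the L\'evy--Khintchine formula gives $\F[\bar\nu]=-\psi''$, where $\psi=\log\phi$.

\subsection{The critical exponent}

Recall that $I_0(t)=(2\pi)^{-1}\int_0^{2\pi}e^{t\cos\theta}d\theta$. The rate function of the planar random walk with uniformly distributed unit steps is
\[
J(r)=\sup_{t\ge0}\{tr-\log I_0(t)\},\qquad r\ge0.
\]
On $[0,1)$ it is smooth and strictly increasing, and the supremum is attained at the point $t=J'(r)$, which solves $I_0'(t)/I_0(t)=r$. Moreover, $J(r)\sim r^2$ as $r\to0$, and $J(r)=\infty$ for $r\ge1$. By \eqref{kappa},
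\[
\kappa=qJ(m/q).
\]
Thus $\kappa>0$ for $\mu\in\Q$, and $\kappa<\infty$ if and only if $m<q$.

\section{The empirical distribution for mixtures of type (\ref{model})}\label{sec3}

Let $X_1,X_2,\dots$ be independent observations from $\mu$. Denote by $\mu_n$ the empirical distribution of the first $n$ of them, and by $\hphi(u)=n^{-1}\sum_{j=1}^ne^{iuX_j}$ its characteristic function.

\begin{theorem}\label{thm1}
Let $\mu$ be of the form \eqref{model}. Then, almost surely,
\[
\inf_{u\in\R}|\hphi(u)|\to\max\{m-q,0\}.
\]
Almost surely, for all large $n$, we have $\mu_n\in\Q$ if $m>q$, and $\mu_n\notin\Q$ if $m<q$.
\end{theorem}

This is a consequence of Kronecker's theorem, used in the same way as in the classical problem of mean motion \cite{Weyl}. It says nothing about the frequencies at which $\hphi$ becomes small. For that question, and in the rest of the paper, we make the following assumption.
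\begin{enumerate}
\item[(A1)] $\mu$ is of the form \eqref{model}, $\mu\in\Q$ and $\E X_1^4<\infty$.
\end{enumerate}

\begin{theorem}\label{thm2}
Assume \textup{(A1)} and let $n^{-1}\log W_n\to w\in(0,\infty)$. Then
\[
\frac1n\log\min_{|u|\le W_n}|\hphi(u)|\ \xrightarrow{\ \P\ }\ -\max\{w-\kappa,0\}.
\]
\end{theorem}

\section{Inference for quasi-L\'evy measures}\label{sec4}

\subsection{Estimation approach}

Let $K\ge0$ be a kernel with $\int K(x)dx=1$ and $\int|x|^{1/2}K(x)dx<\infty$, whose Fourier transform vanishes outside $[-1,1]$. The estimator of \cite{BR,PR} is
\begin{equation}\label{est}
\hnu=-\F^{-1}\bigl[\hpsi''k_n\bigr],\qquad
\hpsi'':=\hphi''/\hphi-(\hphi'/\hphi)^2,\qquad k_n(u)=\F[K](u/W_n).
\end{equation}
We allow $W_n=\infty$, which means $k_n\equiv1$. If $W_n=\infty$ and $\mu_n\in\Q$, then $\hnu$ is $x^2$ times the quasi-L\'evy measure of $\mu_n$.

The error is measured in the Sobolev space $H^{-s}$, with the norm
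\[
\|G\|_{H^{-s}}^2=\frac1{2\pi}\int_\R|\F[G](u)|^2(1+u^2)^{-s}du.
\]
This space contains all finite measures exactly when $s>1/2$, and the case considered in \cite{PR} is $s=1$. If the integral diverges for $\F[G]=\hpsi''k_n$, we say that the error is infinite. The next assumption only serves to make the bias negligible.
\begin{enumerate}
\item[(A2)] $s>1/2$ and $n^a\le W_n\le\infty$ for some $a>\max\{1,1/(2s-1)\}$.
\end{enumerate}

\subsection{The ideas behind the threshold}

The following heuristic explains the form of the results. It is not used in the proofs.
\begin{enumerate}
\item At a large frequency $u$, the observations from $\mu_{ac}$ contribute to $n\hphi(u)$ a planar random walk with about $qn$ unit steps. The atoms contribute a vector whose smallest length is about $mn$. The two cancel with probability about $e^{-\kappa n}$. So a unit interval has a complex zero of $\hphi$ within distance $\eps$ with probability about $\eps e^{-\kappa n}$.
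\item A zero at $u+i\eps$ is a double pole of $\hpsi''$, and it adds about $\eps^{-3}u^{-2s}$ to the squared error. It is harmful when $\eps<u^{-2s/3}$.
\item The expected number of harmful zeros in the band is therefore about $e^{-\kappa n}V_n$, where
\begin{equation}\label{Vn}
V_n:=\int_0^{W_n}(1+u)^{-2s/3}du.
\end{equation}
\end{enumerate}

\subsection{Convergence and divergence rates}

Under (A1) the function $u\mapsto(e^{iuX_1}/\phi(u))''$ has mean zero and is bounded by $C(1+X_1^2)$. Its inverse Fourier transform is thus a square integrable random element of $H^{-s}$, $s>1/2$. Let $\mathbb G$ be the centered Gaussian element of $H^{-s}$ with the same covariance.

\begin{theorem}\label{thm3}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item[(i)] If $m>q$, or if $\limsup n^{-1}\log V_n<\kappa$, then
\[
\sqrt n\,(\hnu-\bar\nu)\ \xrightarrow{\ d\ }\ \mathbb G\qquad\text{in }H^{-s}.
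\]
\item[(ii)] If $m<q$ and $n^{-1}\log V_n\to\rho\in(\kappa,\infty]$, then
\[
\frac1n\log\|\hnu-\bar\nu\|_{H^{-s}}\ \xrightarrow{\ \P\ }\ \frac32(\rho-\kappa).
\]
\end{enumerate}
\end{theorem}

For $m<q$, evaluation of \eqref{Vn} gives the following picture.
\begin{center}
\begin{tabular}{c|c|c}
loss & critical bandwidth & estimator with $W_n=\infty$\\ \hline
$1/2<s<3/2$ & $\log W_n\sim3\kappa n/(3-2s)$ & diverges\\
$s=3/2$ & $\log\log W_n\sim\kappa n$ & diverges\\
$s>3/2$ & none & asymptotically normal
\end{tabular}
\end{center}

\begin{remark}
For $s=1$ and fixed $\mu$, part (i) replaces the rate $(\log n/n)^{1/4}$ of \cite[Theorem 3]{PR}, which is stated there over a class of distributions, by $n^{-1/2}$. For moderate bandwidths this agrees with the parametric rates known in the infinitely divisible case \cite{NR,BR}. The main point of Theorem~\ref{thm3} is the exact range of bandwidths. In particular, if $m<q$ and $W_n=e^{wn}$ with $\kappa<w<3\kappa$, then by Theorem~\ref{thm2} the estimator divides by exponentially small numbers, and yet its limit law is unaffected.
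\end{remark}

\begin{remark}
The divergence is caused entirely by the frequencies at which $|\hphi|<1/n$. By Lemma~\ref{lemlin} below, under (A1) the estimator $-\F^{-1}[\hpsi''\,\I\{|\hphi|\ge1/n\}]$ satisfies the conclusion of (i) for every $s>1/2$, with no band limit. Thresholding of this kind, at a level of order $n^{-1/2}$, appears in \cite[Section 5]{NR}.
\end{remark}

Next we look inside the threshold. Call a density $g$ \emph{regular} if
\begin{equation}\label{regular}
\int y^2g(y)dy<\infty\qquad\text{and}\qquad\sum_{l\in\Z}\operatorname*{ess\,sup}_{[l,l+1]}g<\infty.
\end{equation}
Bounded densities with compact support are regular, as are the exponential and normal densities. When the atoms are integers, define the statistics
\[
N=\#\{j\le n:X_j\notin\Z\},\qquad
d_n=\min_{u}\Bigl|\sum_{j\le n:\,X_j\in\Z}e^{iuX_j}\Bigr|,\qquad
\Theta_n=V_n\,e^{-NJ(d_n/N)}.
\]

\begin{theorem}\label{thm4}
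Assume \textup{(A1)}, \textup{(A2)}, $W_n<\infty$ and $m<q$. Let $\mu_d$ be supported on $\Z$ and let $\mu_{ac}$ have a regular density.
\begin{enumerate}
\item[(i)] With probability tending to one,
\[
n^{-21}\Theta_n^{3/2}\,\I\{\Theta_n\ge n^{17}\}\le\|\hnu-\bar\nu\|_{H^{-s}}\le n^{8}\Theta_n^{3/2}+O_\P(n^{-1/2}).
\]
\item[(ii)] Suppose that $|\phi_d|$ has a unique minimum point $u_*$ on $[0,\pi]$. Put $\theta_*=\arg\phi_d(u_*)$, $t_*=J'(m/q)$ and
\[
T(y)=t_*\cos(u_*y-\theta_*)\,\I\{y\in\Z\}-\log I_0(t_*)\,\I\{y\notin\Z\}.
\]
Then $\sigma^2:=\operatorname{Var}T(X_1)>0$. If $\log V_n=\kappa n+x\sigma\sqrt n+o(\sqrt n)$ with $x\in\R$, then
\[
\P\bigl\{\sqrt n\,\|\hnu-\bar\nu\|_{H^{-s}}>y_n\bigr\}\to\Phi(x)
\]
for every sequence $y_n\to\infty$ with $\log y_n=o(\sqrt n)$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

Thus, inside the window, the error is either of parametric order or larger than any power of $n$, and the integer observations determine which case occurs. The powers of $n$ in (i) have not been optimized.

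\section{Examples}\label{sec5}

\subsection{Poisson--exponential mixtures}

Let $\mu=\w\,\mathrm{Pois}(\lambda_1)+(1-\w)\,\mathrm{Exp}(\lambda_2)$, as in the numerical study of \cite{PR}. Here $m=\w e^{-2\lambda_1}$, so
\[
m>q\iff\lambda_1<\frac12\log\frac{\w}{1-\w}.
\]
In \cite[Lemma 2]{PR} this inequality serves as a sufficient condition for $\mu\in\Q$, and the simulations of $\hnu$ are carried out under it. Apart from the case of equality, it turns out to be the exact condition for the empirical distribution to be eventually in $\Q$. Under it the band limit can be removed. If the opposite strict inequality holds and $\mu\in\Q$, the estimator has a finite threshold in $H^{-1}$, and Theorem~\ref{thm4} applies with $u_*=\pi$, $\theta_*=0$.

\subsection{Compound Poisson distributions}

Let $\mu$ be compound Poisson with intensity $\lambda$ and an absolutely continuous jump distribution with finite fourth moment. Then $m=e^{-\lambda}$ and $q=1-e^{-\lambda}$, so no band limit is needed for $\lambda<\log2$. The same range is known in decompounding as one in which the principal branch of the logarithm can be used \cite{EGS}. For $\lambda>\log2$,
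\[
\kappa=(1-e^{-\lambda})\,J\Bigl(\frac1{e^\lambda-1}\Bigr),
\]
whatever the jump distribution is. This exponent can be small: $\kappa\sim e^{-2\lambda}$ as $\lambda\to\infty$, and $\kappa\approx0.0026$ for $\lambda=3$.

\section{Proofs}\label{sec6}

We identify $\C$ with $\R^2$. The letters $c,C$ denote positive constants, which may depend on the underlying distribution and on the parameters declared as fixed. We write w.h.p.\ for ``with probability tending to one''.

\subsection{Some results for exponential sums with random frequencies}\label{sec61}

Let $Y_1,Y_2,\dots$ be independent, with a regular density $g$ and characteristic function $\phi_g$. Put
\[
S_N(u)=\sum_{j=1}^Ne^{iuY_j},\qquad h=h(u,v)=\min\{|u-v|,1\},\qquad L=61.
\]
The first lemma shows that $L$ summands already produce a bounded density, uniformly in the frequencies. This gives access to arbitrarily small scales.

\begin{lemma}\label{lemsmooth}
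For $1\le u<v$, the vector $(S_L(u),S_L(v))$ has a density bounded by $Ch^{-2}$. The vectors $S_L(u)$ and $(S_L(u),S_L'(u))$ have densities bounded by $C$. The constant depends only on an upper bound for the sum in \eqref{regular}.
\end{lemma}

\begin{proof}
For $\xi,\zeta\in\C$ let
\[
\chi(\xi,\zeta)=\int_0^1\exp\bigl\{i\Re(\xi e^{iuy}+\zeta e^{ivy})\bigr\}dy.
\]
It suffices to prove that
\begin{equation}\label{chiL}
\int_{\C^2}|\chi|^L\le Ch^{-2}.
\end{equation}
Indeed, by \eqref{regular} the law of $(Y_1,\dots,Y_L)$ is dominated by a combination of uniform laws on unit cubes with finite total weight. Replacing $[0,1]$ by $[l,l+1]$ only rotates the arguments of $\chi$. So H\"older's inequality and Fourier inversion give the first claim. The bound for $S_L(u)$ follows by taking $v=u+1$, as $|S_L(v)|\le L$. For $h\le1$ the density of $\bigl(S_L(u),(S_L(u+h)-S_L(u))/h\bigr)$ is at most $C$, and this bound is preserved in the weak limit $h\to0$.

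To prove \eqref{chiL}, put $\beta=u/v$, $A(x)=\xi e^{i\beta x}$, $B(x)=\zeta e^{ix}$ and $F=\Re(A+B)$, so that $\chi=v^{-1}\int_0^ve^{iF(x)}dx$. Let $M=\sum_{j=1}^4|F^{(j)}|$. Since $F^{(5)}=-(1+\beta^2)F'''-\beta^2F'$, we have $\sum_{j=2}^5|F^{(j)}|\le3M$.

Divide $[0,v]$ into intervals with lengths in $[c_0/2,c_0]$, where $c_0$ is a small absolute constant. Consider one of them, and let $M_0$ be the value of $M$ at its left end. By Gronwall's inequality, $M_0/2\le M\le2M_0$ on this interval, and $|F^{(j)}|\ge M_0/8$ throughout it for some $j\in\{1,2,3,4\}$. The integral of $e^{iF}$ over the interval is then at most $CM_0^{-1/j}$ in modulus. For $j\ge2$ this is van der Corput's lemma \cite[Chapter VIII, Proposition 2]{Stein}, and for $j=1$ it follows by integration by parts, since $|F''|\le2M_0$. Together with the trivial bound, this yields
\begin{equation}\label{vdc}
|\chi|\le C\int_0^1M(vy)^{-1/4}dy.
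\end{equation}
Direct differentiation gives
\begin{gather*}
(1-\beta^2)B=F^{(4)}+\beta^2F''+i(F'''+\beta^2F'),\\
\beta^2\Re(A+B)=-F''-(1-\beta^2)\Re B,\qquad\beta\Im(A+B)=-F'-(1-\beta)\Im B.
\end{gather*}
Consequently,
\begin{equation}\label{Mlow}
M\ge(1-\beta^2)|\zeta|,\qquad 2M\ge\beta^2|A+B|.
\end{equation}

\emph{Case $\beta\ge1/2$.} Let $R=|\xi+\zeta|+h|\zeta|$ and $G(y)=|\xi+\zeta e^{i(v-u)y}|$. By \eqref{vdc} and \eqref{Mlow}, $|\chi|\le C\int_0^1G^{-1/4}$. If $|\xi+\zeta|\ge4h|\zeta|$, then $G\ge|\xi+\zeta|-2h|\zeta|\ge cR$ on $[0,1]$. Otherwise $R\le5h|\zeta|$. The angles $\theta$ with $|\xi+\zeta e^{i\theta}|\le\tau$ form an arc of length at most $C\tau/|\zeta|$, so the set $\{y\in[0,1]:G(y)\le\tau\}$ has measure at most $C\tau/(h|\zeta|)\le C\tau/R$. In both situations $|\chi|\le C\min\{1,R^{-1/4}\}$. The change of variables $(\xi,\zeta)\mapsto(\xi+\zeta,h\zeta)$ now gives \eqref{chiL}, because $L/4>4$.

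\emph{Case $\beta<1/2$.} Here $h=1$, and \eqref{vdc}, \eqref{Mlow} give $|\chi|\le C(1+|\zeta|)^{-1/4}$. For a second bound, expand $\theta\mapsto\exp\{i\Re(\zeta e^{i\theta})\}$ in a Fourier series. By the Cauchy--Schwarz inequality and Parseval's identity, the moduli of its coefficients sum to at most $C(1+|\zeta|)$. Each term leads to an integral
\[
u^{-1}\int_0^u\exp\{i\Re(\xi e^{ix})+i\lambda x\}dx,\qquad\lambda\in\R.
\]
The squares of the second and third derivatives of the phase sum to $|\xi|^2$, so van der Corput's lemma on short intervals bounds this integral by $C(1+|\xi|)^{-1/3}$. Hence $|\chi|\le C(1+|\zeta|)(1+|\xi|)^{-1/3}$. The geometric mean of the two bounds with weights $9/10$ and $1/10$ is
\[
|\chi|\le C(1+|\zeta|)^{-1/8}(1+|\xi|)^{-1/30}.
\]
Since $L/30>2$, we obtain \eqref{chiL}.
\end{proof}

For a given $N\ge L$, call a point $u\ge0$ \emph{generic} if $|\phi_g(ju)|\le N^{-2}$ for $j=1,\dots,N$. Call a pair $(u,v)$ \emph{generic} if $|u-v|\ge1$ and $|\phi_g(ju+lv)|\le N^{-2}$ for all integers $|j|,|l|\le N$ with $(j,l)\ne(0,0)$.

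By \eqref{regular} and Plancherel's theorem, $\phi_g,\phi_g'\in L^2$. Hence $\sum_l\sup_{[l,l+1]}|\phi_g|^2<\infty$, and the set $\{|\phi_g|>N^{-2}\}$ is covered by $CN^4$ unit intervals. This has two consequences.
\begin{enumerate}
\item[(R1)] Let $\mR_N$ be the union of those intervals $[l,l+1]$, $l=0,1,\dots$, which contain a non-generic point. It consists of at most $CN^5$ such intervals, contains $[0,1]$ and increases with $N$.
\item[(R2)] For generic $u$, the set of $v$ such that $(u,v)$ is not generic has measure at most $CN^6$.
\end{enumerate}
The next lemma uses exponential tilting, as in Bahadur and Ranga Rao \cite{BRR}.

\begin{lemma}\label{lemllt}
Fix $t_0>0$ and $r_0<1$, and let $u\ge1$ be generic.
\begin{enumerate}
\item[(i)] Let $0\le t\le t_0$, $v\ge1$, $v\ne u$. The densities of $S_N(u)$ at $z$ and of $(S_N(u),S_N'(u))$ at $(z,z')$ are at most $Ce^{-t|z|}I_0(t)^N$. The density of $(S_N(u),S_N(v))$ at $(z,z')$ is at most $Ch^{-2}e^{-t|z|}I_0(t)^N$.
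\item[(ii)] There are functions $b_N(z)\asymp N^{-1}e^{-NJ(|z|/N)}$ on $\{|z|\le r_0N\}$ such that the density of $S_N(u)$ is $(1+o(1))b_N(z)$ there. If $v\ge1$ and the pair $(u,v)$ is generic, the density of $(S_N(u),S_N(v))$ is $(1+o(1))b_N(z)b_N(z')$ for $|z|,|z'|\le r_0N$. Both relations hold as $N\to\infty$, uniformly in $u,v,z,z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(\theta,\theta')$ be the function $\exp\{t\cos(\theta-\theta_0)+t'\cos(\theta'-\theta_0')\}$, multiplied by a monomial of degree at most two in the coordinates of $(e^{i\theta},e^{i\theta'})$. For bounded $t,t'$ its Fourier coefficients are $O(e^{-|j|-|l|})$, by analyticity. Therefore, for a generic pair,
\begin{equation}\label{equi}
\E\Psi(uY_1,vY_1)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\Psi(\theta,\theta')\,d\theta\,d\theta'+O(N^{-2}).
\end{equation}
If $\Psi$ depends only on $\theta$, it is enough that $u$ is generic.

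(i) Condition on all but $L$ of the variables $Y_j$ and apply Lemma~\ref{lemsmooth}. As $|S_L(u)|\le L$, each density is at most $C$ (respectively $Ch^{-2}$) times $\P\{|S_{N-L}(u)-z|\le L\}$. By Chernoff's bound in the direction of $z$ and \eqref{equi}, this probability is at most $e^{-t(|z|-L)}(I_0(t)+CN^{-2})^{N-L}\le Ce^{-t|z|}I_0(t)^N$.

(ii) We treat pairs; the proof for one point is the same. Put $t=J'(|z|/N)$ and $t'=J'(|z'|/N)$, and replace $g$ by the density $\widetilde g$ proportional to
\[
g(y)\exp\{t\cos(uy-\arg z)+t'\cos(vy-\arg z')\}.
\]
By \eqref{equi}, the normalizing constant is $I_0(t)I_0(t')(1+O(N^{-2}))$. So the required density equals
\[
(1+O(N^{-1}))\,e^{-NJ(|z|/N)-NJ(|z'|/N)}\,\widetilde p(z,z'),
\]
where $\widetilde p$ is the density of $(S_N(u),S_N(v))$ under $\widetilde g$.

Let $\Gamma(z)$ be the covariance matrix of $e^{i\theta}$ when $\theta$ has density proportional to $e^{t\cos(\theta-\arg z)}$. Its eigenvalues lie in $[c,1]$. By \eqref{equi}, under $\widetilde g$ the vector $(e^{iuY_1},e^{ivY_1})$ has mean $(z,z')/N+O(N^{-2})$ and covariance $\operatorname{diag}(\Gamma(z),\Gamma(z'))+O(N^{-2})$. Denote its characteristic function by $\widetilde\chi(\xi)$, $\xi\in\R^4$.

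Since $\widetilde g\le Cg$, Lemma~\ref{lemsmooth} shows that $\widetilde\chi^L$ is the characteristic function of a uniformly bounded density supported in a fixed ball. Hence
\[
\int_{\R^4}|\widetilde\chi|^{2L}\le C,\qquad|\widetilde\chi(\xi)|\le\exp\bigl(-c\min\{|\xi|^2,1\}\bigr).
\]
The first bound is Plancherel's theorem. The second holds because, for any $\theta$ and small $c$, such a density gives mass at most $1/2$ to the set of $x$ for which $\langle\xi,x\rangle$ is within $c\min\{|\xi|,1\}$ of $\theta+2\pi\Z$.

In the inversion formula for $\widetilde p(z,z')$, the region $|\xi|>1$ therefore contributes $O(e^{-cN})$. In the remaining region we substitute $\xi/\sqrt N$ for $\xi$, and use Taylor's formula and dominated convergence. This gives, uniformly,
\[
\widetilde p(z,z')=(1+o(1))(2\pi N)^{-2}\bigl(\det\Gamma(z)\det\Gamma(z')\bigr)^{-1/2}.
\]
The claim follows with $b_N(z)=(2\pi N)^{-1}(\det\Gamma(z))^{-1/2}e^{-NJ(|z|/N)}$.
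\end{proof}

We can now show that $S_N$ hits a small moving target, with a relative velocity that is not too small.

\begin{lemma}\label{lemhit}
Fix $r_0<1$ and $\gamma\ge0$. Let $U\subset[1,\infty)$ be a bounded Borel set, and let $z,z_1:U\to\C$ be Borel functions with $|z|\le rN$, where $r\le r_0$. Let $\eps(u)=\alpha(1+u)^{-\gamma}$ with $\alpha\in(0,1]$, and suppose that
\begin{equation}\label{hit}
e^{-NJ(r)}\int_U\eps(u)du\ge N^9.
\end{equation}
Then with probability $1-o(1)$ as $N\to\infty$, uniformly in $U,z,z_1,r,\alpha$, there is $u\in U$ such that
\[
|S_N(u)-z(u)|\le\eps(u),\qquad|S_N'(u)-z_1(u)|\ge1/N.
\]
\end{lemma}

\begin{proof}
By (R1) we may remove $\mR_N$ from $U$, at the cost of a factor $1/2$ in \eqref{hit}. Let $\A_u=\{|S_N(u)-z(u)|\le\eps(u)\}$ and
\[
Z=\int_U\frac{\I\{\A_u\}}{\eps(u)}du.
\]
Lemma~\ref{lemllt}(ii), applied with $(1+r_0)/2$ in place of $r_0$, gives $\P(\A_u)\asymp\eps(u)^2N^{-1}e^{-NJ(|z(u)|/N)}$. Hence $\E Z\ge cN^8$. Lemma~\ref{lemllt}(i) with $t=J'(|z(u)|/N)$ then gives
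\begin{align}
\P(\A_u\cap\A_v)&\le\P(\A_u)\min\{1,CN\eps(v)^2h^{-2}\},\label{two}\\
\P\bigl(\A_u\cap\{|S_N'(u)-z_1(u)|<1/N\}\bigr)&\le CN^{-1}\P(\A_u).\label{slow}
\end{align}
For generic pairs $\P(\A_u\cap\A_v)=(1+o(1))\P(\A_u)\P(\A_v)$. For the other pairs we use \eqref{two}. Fix $u$ and integrate $\eps(v)^{-1}\min\{1,CN\eps(v)^2h^{-2}\}$ in $v$. The range $|v-u|<1$, where $\eps(v)\asymp\eps(u)$, contributes at most $CN$. By (R2), the remaining non-generic $v$ contribute at most $CN^7$. Thus
\[
\E Z^2\le(1+o(1))(\E Z)^2+CN^7\E Z=(1+o(1))(\E Z)^2,
\]
and $Z/\E Z\to1$ in probability. By \eqref{slow}, the part of $Z$ that comes from points with $|S_N'(u)-z_1(u)|<1/N$ has mean at most $CN^{-1}\E Z$. So w.h.p.\ the rest of $Z$ is positive.
\end{proof}

\subsection{Near-zeros of the empirical characteristic function}

Assume (A1) and put $f=n\hphi$. The event $\Omega_n=\{\sum_{j\le n}(|X_j|+X_j^2)\le n^2\}$ holds w.h.p., and on it
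\begin{equation}\label{crude}
|f'|\le n^2,\qquad|f''|\le n^2,\qquad|\hpsi''|=\frac{|ff''-(f')^2|}{|f|^2}\le\frac{2n^4}{|f|^2}.
\end{equation}
Since $\inf|\phi|>0$, Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\sup_u\P\bigl\{|\hphi(u)/\phi(u)-1|>1/2\bigr\}\le4e^{-cn}.
\end{equation}

We now extract a regular component from the sample. Let $\mX$ be the set of atoms of $\mu$, and let $g_{ac}$ be the density of $\mu_{ac}$. For a fixed $\eta\in(0,q/2)$, choose $b$ so large that the set $\mathcal B=\{y\notin\mX:|y|\le b,\ g_{ac}(y)\le b\}$ has $\mu(\mathcal B)\ge q-\eta$. Let $Y_1,\dots,Y_N$ be the observations that fall in $\mathcal B$, and write
\[
f=D+S_N,\qquad D(u)=\sum_{j\le n:\,X_j\notin\mathcal B}e^{iuX_j},\qquad d_n=\inf_u|D(u)|.
\]
Let $\mH$ be the $\sigma$-field generated by the indices and values of the observations outside $\mathcal B$. Given $\mH$, the $Y_j$ are independent with a fixed regular density, so Section~\ref{sec61} applies conditionally. If $g_{ac}$ itself is regular, we may also take $\mathcal B=\R\setminus\mX$.

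By the law of large numbers and Scheff\'e's lemma,
\begin{equation}\label{scheffe}
\sum_{x\in\mX}|\mu_n(\{x\})-\mu(\{x\})|\to0\quad\text{almost surely}.
\end{equation}
Hence w.h.p.
\begin{equation}\label{split}
q-2\eta\le N/n\le q+\eta,\qquad\sup_u|D(u)/n-\w\phi_d(u)|\le2\eta.
\end{equation}

Fix $\gamma\ge0$. For $W\in[1,\infty]$ define
\begin{gather*}
V(W)=\int_0^W(1+u)^{-\gamma}du,\qquad\M(W)=\inf_{0\le u\le W}(1+u)^\gamma|f(u)|,\\
\Sigma(W)=\int_0^W|\hpsi''(u)|^2\,\I\{|f(u)|<1\}(1+u)^{-3\gamma}du.
\end{gather*}

\begin{lemma}\label{lemspike}
Fix $t_0>0$ and $r_0<1$, and let $W=W_n\in[1,\infty]$ be any sequence.
\begin{enumerate}
\item[(i)] Put $p=\min_{0\le t\le t_0}e^{-td_n}I_0(t)^N$. Then w.h.p.
\[
\M(W)\ge\min\{1,(n^3pV(W))^{-1}\},\qquad\Sigma(W)\le n^{15}(pV(W))^3.
\]
\item[(ii)] Let $W<\infty$. Let a set $U\subset[1,W]$ and a number $r$ be $\mH$-measurable, and put $\Lambda=e^{-NJ(r)}\int_U(1+u)^{-\gamma}du$. Then w.h.p.\ the conditions $r\le r_0$, $\sup_U|D|\le rN$ and $\Lambda\ge n^{14}$ together imply
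\[
\M(W)\le n^9/\Lambda,\qquad\Sigma(W)\ge n^{-34}\Lambda^3.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $V(W)<\infty$. Put $\alpha=(n^3pV(W))^{-1}$ and $\eps(u)=\min\{1,\alpha(1+u)^{-\gamma}\}$. We first show that w.h.p.
\begin{equation}\label{avoid}
|f|\ge1\ \text{ on }\mR_n,\qquad|f|\ge\eps\ \text{ on }[0,W].
\end{equation}
A grid of mesh $n^{-2}$ in $\mR_n$ has $O(n^7)$ points. By \eqref{hoeff}, w.h.p.\ $|f|\ge2$ at all of them, and \eqref{crude} gives the first claim.

Let $U_0$ be the union of the intervals $[l,l+1]$, $0\le l\le W$, that are not contained in $\mR_n$. Since $N\le n$, all points of $U_0$ are generic. By Lemma~\ref{lemllt}(i), for $u\in U_0$ the conditional density of $f(u)$ given $\mH$ is at most $Cp$ on the disc of radius $2^{1+\gamma}$ about the origin. So the variable
\[
Z=\int_{U_0}\frac{\I\{|f(u)|<2^{1+\gamma}\eps(u)\}}{\eps(u)}du
\]
satisfies $\E[Z\mid\mH]\le Cp\alpha V(W+1)\le Cn^{-3}$. Suppose that $\Omega_n$ holds and $|f(u_0)|<\eps(u_0)$ for some $u_0\in U_0$. Then $|f|<2\eps(u_0)$ on a subinterval of length $\eps(u_0)n^{-2}$ of the same unit interval, and so $Z\ge cn^{-2}$. By Markov's inequality this has probability $O(1/n)$. This proves \eqref{avoid}, and with it the bound for $\M(W)$.

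If \eqref{crude} and \eqref{avoid} hold, then
\[
\Sigma(W)\le4n^8\int_{U_0}|f(u)|^{-4}\,\I\{\alpha(1+u)^{-\gamma}\le|f(u)|<1\}(1+u)^{-3\gamma}du.
\]
Since $\int_{|z|\ge\tau}|z|^{-4}dz=\pi\tau^{-2}$, the conditional mean of the right-hand side is at most $Cn^8p\alpha^{-2}V(W)=Cn^{14}(pV(W))^3$. Markov's inequality completes the proof of (i).

(ii) Apply Lemma~\ref{lemhit} conditionally on $\mH$, with $z=-D$, $z_1=-D'$ and $\alpha=n^9/\Lambda\le n^{-5}$. W.h.p.\ we obtain a point $u_0\in U$ with
\[
|f(u_0)|\le\eps_0:=\alpha(1+u_0)^{-\gamma},\qquad|f'(u_0)|\ge1/n.
\]
In particular, $\M(W)\le\alpha$. By \eqref{crude}, for large $n$ the following bounds hold on $[u_0-\eps_0n^{-2},u_0]$:
\[
|f|\le2\eps_0<1,\qquad|f'|\ge\frac1{2n},\qquad|ff''|\le2n^{-3}\le\frac1{8n^2}.
\]
Therefore $|\hpsi''|\ge(32n^2\eps_0^2)^{-1}$ on this interval, and
\[
\Sigma(W)\ge cn^{-6}\eps_0^{-3}(1+u_0)^{-3\gamma}=cn^{-6}\alpha^{-3}=cn^{-33}\Lambda^3.\qedhere
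\]
\end{proof}

The quantities $\M$ and $\Sigma$ do not depend on $\eta$, so we are free to choose it.

\begin{lemma}\label{lemexp}
Let $W_n\in[1,\infty]$.
\begin{enumerate}
\item[(i)] For every $\kappa'<\kappa$, w.h.p.
\[
\M(W_n)\ge\min\{1,e^{\kappa'n}/V(W_n)\},\qquad\Sigma(W_n)\le\bigl(e^{-\kappa'n}V(W_n)\bigr)^3.
\]
\item[(ii)] If $m<q$ and $0<\delta<\liminf n^{-1}\log V(W_n)-\kappa$, then w.h.p.
\[
\M(W_n)\le e^{-\delta n},\qquad\Sigma(W_n)\ge e^{3\delta n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{kappa}, we can choose $t_0$ and then $\eta$ so that $\kappa'':=t_0(m-2\eta)-(q+\eta)\log I_0(t_0)>\kappa'$. By \eqref{split}, w.h.p.\ $p\le e^{-\kappa''n}$. Now apply Lemma~\ref{lemspike}(i).

(ii) Choose $\kappa'>\kappa$ and $\delta'>\delta$ with $\kappa'+\delta'<\liminf n^{-1}\log V(W_n)$. As $\M$ is non-increasing and $\Sigma$ is non-decreasing in $W$, we may reduce $W_n$ to a finite value with $V(W_n)=e^{(\kappa'+\delta')n}$. Take $\eta$ so small that
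\[
r:=\frac{m+3\eta}{q-2\eta}<1,\qquad(q+\eta)J(r)\le\kappa',
\]
and let $U=\{u\in[1,W_n]:\w|\phi_d(u)|\le m+\eta\}$. By \eqref{bohr}, $\int_U(1+u)^{-\gamma}du\ge cV(W_n)-C$. By \eqref{split}, w.h.p.\ $\sup_U|D|\le rN$ and $\Lambda\ge ce^{\delta'n}$. Now apply Lemma~\ref{lemspike}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Write $n\hphi=D+S_N$ and $d_n=\inf|D|$ as above, now with $\mathcal B=\R\setminus\mX$. Since $\mu_{ac}$ has no atoms, almost surely no $Y_j$ belongs to the countable set of rational linear combinations of the atoms and of the other $Y_l$. Thus no integer relation between the observations involves any $Y_j$.

By Kronecker's theorem, the closure of the range of $n\hphi$ contains $D(u_0)+\sum_{j=1}^Ne^{i\theta_j}$ for all $u_0,\theta_1,\dots,\theta_N$. For $N\ge2$ the sums $\sum e^{i\theta_j}$ fill the disc of radius $N$. Together with the triangle inequality, this gives
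\[
\inf_u|n\hphi(u)|=\max\{d_n-N,0\}.
\]
Almost surely $N/n\to q$, and $d_n/n\to m$ by \eqref{scheffe}, which does not require (A1). It remains to apply Proposition~\ref{propBK} to the discrete distribution $\mu_n$.\qed

\subsection{Proof of Theorem \ref{thm2}}

Take $\gamma=0$, so that $V(W_n)=W_n$ and $\M(W_n)=n\min_{|u|\le W_n}|\hphi(u)|$. Lemma~\ref{lemexp}(i) gives the lower bound. The upper bound follows from $|\hphi|\le1$ if $w\le\kappa$, and from Lemma~\ref{lemexp}(ii) if $w>\kappa$.\qed

\subsection{Proof of Theorem \ref{thm3}}

Let $\|\cdot\|_s$ be the norm of $L^2\bigl((2\pi)^{-1}(1+u^2)^{-s}du\bigr)$. This measure is finite for $s>1/2$. Put $\Delta=\hphi/\phi-1$. We use the same linearization as \cite{PR}, but estimate the remainder in mean square instead of uniformly.

\begin{lemma}\label{lemlin}
Under \textup{(A1)}, for $s>1/2$,
\[
\bigl\|\hpsi''\,\I\{|f|\ge1\}-\psi''-\Delta''\bigr\|_s=O_\P(n^{-1}),
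\]
and $-\sqrt n\,\F^{-1}[\Delta'']$ converges in distribution to $\mathbb G$ in $H^{-s}$.
\end{lemma}

\begin{proof}
For $l=0,1,2$, the variable $\Delta^{(l)}(u)$ is an average of $n$ independent, identically distributed centered terms, bounded by $C(1+|X_j|)^l$ uniformly in $u$. So the second claim is the central limit theorem in a Hilbert space. Expanding the products and using $\E X_1^4<\infty$, we also get
\[
\sup_u\E\bigl[|\Delta(u)\Delta''(u)|^2+|\Delta'(u)|^4\bigr]\le Cn^{-2}.
\]
Denote by $R_n$ the function inside the norm. At the points where $|\Delta|\le1/2$ we have $|f|\ge1$ for large $n$, and
\[
R_n=-\frac{\Delta\Delta''}{1+\Delta}-\frac{(\Delta')^2}{(1+\Delta)^2}.
\]
At the other points $|R_n|\le Cn^4$ on $\Omega_n$, by \eqref{crude}. Using \eqref{hoeff}, we obtain
\[
\sup_u\E\bigl[|R_n(u)|^2\,\I\{\Omega_n\}\bigr]\le Cn^{-2}+Cn^8e^{-cn}.
\]
Integration in $u$ proves the first claim.
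\end{proof}

The assumptions on $K$ give $|k_n|\le1$ and $|1-k_n(u)|^2\le C\min\{1,|u|/W_n\}$. Hence $\|1-k_n\|_s^2\le CW_n^{-\tau}$ for every $0<\tau<\min\{1,2s-1\}$, and (A2) yields $\|1-k_n\|_s=o(n^{-1/2})$. The functions $\psi''$ and $n\E|\Delta''|^2$ are uniformly bounded. Therefore Lemma~\ref{lemlin} implies
\begin{equation}\label{decomp}
\F[\hnu-\bar\nu]=-\Delta''-k_n\hpsi''\,\I\{|f|<1\}+o_\P(n^{-1/2})
\end{equation}
in the norm $\|\cdot\|_s$, and $\|\Delta''\|_s=O_\P(n^{-1/2})$.

Now take $\gamma=2s/3$, so that $V(W_n)=V_n$. Choose $v_0\in(0,1)$ with $|\F[K]|\ge1/2$ on $[-v_0,v_0]$. The functions $|\hpsi''|$ and $|f|$ are even, and $(1+u)^{-\gamma}$ is decreasing. Hence
\begin{equation}\label{sandwich}
c\,\Sigma(v_0W_n)\le\bigl\|k_n\hpsi''\,\I\{|f|<1\}\bigr\|_s^2\le C\,\Sigma(W_n),\qquad V(v_0W_n)\ge v_0V_n.
\end{equation}
\begin{enumerate}
\item[(i)] If $m>q$, then w.h.p.\ $\Sigma(\infty)=0$, by Theorem~\ref{thm1}. If $\limsup n^{-1}\log V_n<\kappa$, then w.h.p.\ $\Sigma(W_n)\le e^{-cn}$, by Lemma~\ref{lemexp}(i). In both cases the middle term in \eqref{decomp} is $o_\P(n^{-1/2})$, and the claim follows from Lemma~\ref{lemlin}.
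\item[(ii)] Lemma~\ref{lemexp}(ii), applied to $v_0W_n$, shows that w.h.p.\ $\Sigma(v_0W_n)\ge e^{3\delta n}$ for every $\delta\in(0,\rho-\kappa)$. If $\rho<\infty$, Lemma~\ref{lemexp}(i) shows that w.h.p.\ $\Sigma(W_n)\le e^{3\delta n}$ for every $\delta>\rho-\kappa$. The claim follows from \eqref{decomp} and \eqref{sandwich}.\qed
\end{enumerate}

\subsection{Proof of Theorem \ref{thm4}}

Take $\gamma=2s/3$ and $\mathcal B=\R\setminus\mX$. Then $N$ and $d_n$ coincide almost surely with the statistics in the theorem, and $d_n/N\to m/q\in(0,1)$. Fix $r_0\in(m/q,1)$ and $t_0>J'(m/q)$.

(i) W.h.p.\ $p=e^{-NJ(d_n/N)}$, so Lemma~\ref{lemspike}(i) gives $\Sigma(W_n)\le n^{15}\Theta_n^3$. With \eqref{decomp} and \eqref{sandwich}, this is the upper bound.

For the lower bound, let
\[
U=\{u\in[1,v_0W_n]:|D(u)|\le d_n+1\},\qquad r=(d_n+1)/N.
\]
The function $D$ is $2\pi$-periodic, and $|D'|\le n^2$ on $\Omega_n$. So $U$ contains an interval of length $n^{-2}$ in every period inside $[1,v_0W_n]$. Moreover, w.h.p.\ $r\le r_0$ and $NJ(r)\le NJ(d_n/N)+C$. If $\Theta_n\ge n^{17}$, then also $V_n\ge n^{17}$, and for large $n$ we get $\Lambda\ge cn^{-2}\Theta_n\ge n^{14}$. Lemma~\ref{lemspike}(ii) now gives $\Sigma(v_0W_n)\ge cn^{-40}\Theta_n^3$. The lower bound follows from \eqref{decomp} and \eqref{sandwich}.

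(ii) The processes $\mathbb D_n=\sqrt n(D/n-\w\phi_d)$ satisfy $\E|\mathbb D_n(0)|^2\le1$ and $\E|\mathbb D_n(u)-\mathbb D_n(v)|^2\le|u-v|^2\E X_1^2$. So they are tight in $C[0,\pi]$. As $\inf|\phi_d|>0$, we have, uniformly in $u\in[0,\pi]$,
\[
\frac{|D(u)|}n=\w|\phi_d(u)|+\frac1{\sqrt n}\Re\Bigl(\frac{\overline{\phi_d(u)}}{|\phi_d(u)|}\,\mathbb D_n(u)\Bigr)+O_\P(n^{-1}).
\]
The function $|D|$ is even and periodic, so it has a minimum point $u_n\in[0,\pi]$. By the uniqueness of $u_*$, we have $u_n\to u_*$ in probability. Evaluate the last display at $u_*$ for an upper bound on $d_n$, and at $u_n$ for a lower bound. By tightness, the two bounds give
\[
d_n=\Re\bigl(e^{-i\theta_*}D(u_*)\bigr)+o_\P(\sqrt n).
\]
The function $(x,y)\mapsto yJ(x/y)$ is homogeneous of degree one and smooth near $(m,q)$. Its gradient at that point is $(t_*,-\log I_0(t_*))$. Since $(d_n,N)/n=(m,q)+O_\P(n^{-1/2})$, it follows that
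\[
NJ(d_n/N)=t_*d_n-N\log I_0(t_*)+O_\P(1)=\sum_{j=1}^nT(X_j)+o_\P(\sqrt n).
\]
Here $\E T(X_1)=t_*m-q\log I_0(t_*)=\kappa>0$, while $T<0$ outside $\Z$. Hence $\sigma>0$. By the central limit theorem, $(\sigma\sqrt n)^{-1}\log\Theta_n$ converges in distribution to the normal law with mean $x$ and variance $1$.

Fix $\delta>0$. By (i), up to events of vanishing probability, $\sqrt n\|\hnu-\bar\nu\|_{H^{-s}}$ exceeds $y_n$ when $\log\Theta_n>\delta\sigma\sqrt n$, and does not exceed $y_n$ when $\log\Theta_n<-\delta\sigma\sqrt n$. So all limit points of the probability in question lie in $[\Phi(x-\delta),\Phi(x+\delta)]$. Letting $\delta\to0$ completes the proof.\qed

\end{document}
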